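# Minimax Optimal Featurewise Distributed LASSO Under Differential Privacy and an Uplink Bit Budget

Claude

*Autonomous unpublished manuscript*

***Abstract*— When the features of each individual are held by several organizations, a sparse model must be trained from messages that are both private and short. For the LASSO with $n$ samples, $d$ features, $K$ nodes, and at most $s$ nonzero entries per feature, Lou and Cheung gave an $(\epsilon,\delta)$-differentially private algorithm whose worst-case excess risk bound is at best of order $(s/n)K(s\epsilon^2)^{-1/3}$. We improve the exponent from $1/3$ to $1/2$ and show that it cannot be improved further. For $d\ge s$ and $\epsilon\le1$, the minimax excess empirical risk under pure differential privacy (DP) is**

$$\Theta\left(\frac1n\min\left\{s,\ \frac{\sqrt{s\log d}}{\epsilon}+\frac{K}{\epsilon^2}\right\}\right),$$

**with no hidden logarithms. A Frank–Wolfe (FW) algorithm attains this risk with $s\epsilon^2$ uplink bits in total. The algorithm remains optimal for every smaller budget down to order $K^2/\log d$ bits. Under approximate DP, $K$ can be replaced by $\log d\,\log(1/\delta)$. The lower bounds allow unlimited interaction.**

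***Index Terms*— Communication complexity, differential privacy (DP), distributed optimization, minimax risk, sparse optimization.**

## I. Introduction

Least squares over the $\ell_1$ ball, or LASSO, is a basic model for data with more features than samples. Such data often describe individuals, so training should satisfy differential privacy (DP) [1]. With a trusted curator, the private Frank–Wolfe (FW) method of Talwar *et al.* [2] has excess risk $\tilde O(n^{-2/3})$.

The problem changes when the features are divided among user nodes. Every gradient coordinate then involves inner products between features at different nodes, and these must be learned from private messages. Lou and Cheung [3] proposed to share a noisy sketch of a feature only when FW selects it. Their main utility theorem [3, Theorem 4] gives $\tilde O(n^{-2/3})$ when the number $s$ of nonzero entries per feature and the number $K$ of nodes are treated as constants. For bounded data, however, the zero vector already has excess risk at most $s/n$. The substance of the problem therefore lies in the dependence on $s$ and $K$, which this article determines.

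### A. Motivating Example: Vertical Federated Learning

Suppose that $K$ clinics record different conditions for the same $n$ patients, and that each condition affects at most $s$ of them. A coordinator relays messages but is not trusted. Replacing one patient may change the records of all clinics at once. The clinics need to know how accurate a joint model can be, how many bits are worth sending, and how many clinics can take part before accuracy suffers.

### B. Contributions

Let $B$ be the total uplink budget in bits, $L=\lceil\log_2(2d)\rceil$, and $N=\min\{B,s\epsilon^2\}$.

*1) A Faster Rate Under Stronger Privacy:* We give an $\epsilon$-DP algorithm with excess risk $O\big((s/n)(\sqrt{L/N}+K/N)\big)$. It needs no distributional or conditioning assumption. It combines a one-bit sketch that introduces no clipping bias with a linear oracle in which an idle node pays for privacy only once during the whole run.

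*2) Matching Lower Bounds:* We show that the term $\sqrt{L/N}$ is necessary, and that pure DP also forces the term $K/(s\epsilon^2)$. Both bounds hold for arbitrary interactive protocols.

Section II reviews earlier work. Section III presents the algorithm and its convergence, and Section IV gives its privacy, utility, and communication guarantees. Section V states the lower bounds, and Section VI concludes. The longer proofs are in the Appendix.

## II. Related Work

### A. Differential Privacy

*Definition 1 ([1]):* A random output $\Pi$ is $(\epsilon,\delta)$-DP if $P_D(\Pi\in E)\le e^\epsilon P_{D'}(\Pi\in E)+\delta$ for all events $E$ and all datasets $D,D'$ that differ in one sample. The case $\delta=0$ is called pure DP.

### B. Private Learning From Distributed Features

McGregor *et al.* [4] showed that two-party private inner products are much less accurate than centralized ones, and related privacy to information cost. Heinze-Deml *et al.* [5] exchange perturbed random projections, and Cohen-Addad *et al.* [6] give private primitives for several vertical learning tasks. Chakraborty *et al.* [7] determine the rates for estimating one correlation.

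Auddy *et al.* [8] recently studied two-server regression with a well-conditioned random design. For equal privacy budgets, they obtain squared estimation error $\min\{1,d/(n\epsilon^2)\}$ up to logarithms. Their lower bound covers protocols that use each block of samples for one exchange of messages. Their rate is constant when $d\ge n$.

The closest result is [3, Theorem 4]. On the unit $\ell_1$ ball, its bound is

$$\tilde O\big((C_g+C_l)^{2/3}C_f^{1/3}(n\epsilon)^{-2/3}\big).$$

Here $C_l\ge0$, the constant $C_g$ contains the term $K^{3/2}\sqrt s\,\sigma(J)^2$, and $\sigma(J)$ is the norm of the sketching matrix. The curvature $C_f$ has worst-case order $s/n$ for entries in $[-1,1]$. Even with $\sigma(J)=1$, the bound is therefore no smaller than order

$$\frac sn\cdot\frac{K}{(s\epsilon^2)^{1/3}}.\tag{1}$$

### C. Communication-Efficient Distributed Estimation

Bellet *et al.* [9] introduced a nonprivate FW method that shares the selected features. Hadar *et al.* [10] determined the interactive communication cost of estimating a correlation, and we use their main inequality. Tan and Han [11] treat sparse cross-covariances with one-shot nonprivate messages. For samplewise distributed mean estimation, Chen *et al.* [12] found that only the stricter of the privacy and bit constraints matters. Our parameter $N$ expresses the same phenomenon.

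### D. Summary and Comparison of Related Work

TABLE I
GUARANTEES FOR THE PRIVATE LASSO

| Method | Setting | Privacy | Excess risk | Uplink |
|---|---|---|---|---|
| [2] | Centralized | $(\epsilon,\delta)$ | $\tilde O((n\epsilon)^{-2/3})$ | None |
| [3] | Featurewise | $(\epsilon,\delta)$ | At best (1) | $\tilde O(Kn^{2/3})$ reals |
| Theorem 3 | Featurewise | $(\epsilon,0)$ | $O\big(\frac sn(\sqrt{L/N}+K/N)\big)$ | At most $N$ bits |

*Discussion 1 (Sources of the Techniques):*

1) Sharing and aggregating only the active features comes from [3] and [9]. The FW recursion is standard [13], and threshold oracles appear in lazy FW [14].

2) Our oracle is a form of the sparse vector technique [1], with a reused threshold [15] and one-sided noise [16]. Asi *et al.* [17] also use this technique for federated selection. Counting near misses to prove approximate DP follows [18] and [19].

3) Our sketch hashes samples as in CountSketch, whose private version is analyzed in [20]. Batching samples before privatization appears in [7]. The sine encoding is modeled on classical Riesz products.

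4) The lower bounds use sparse packings as in [21] and the pure-DP packing argument of [22].

## III. Frank–Wolfe With a Descending Threshold

### A. Problem Formulation

A dataset is a pair $D=(A,y)$ with $A\in[-1,1]^{n\times d}$ and $y\in[-1,1]^n$. For $1\le s\le n$, let $\mathcal D_s$ contain the datasets whose columns satisfy $\|a_j\|_1\le s$. This includes all datasets with at most $s$ nonzero entries per feature, and $s=n$ imposes no restriction. We minimize

$$f(x)=\frac1nF(x),\qquad F(x)=\frac12\|Ax-y\|_2^2,\qquad \|x\|_1\le1.$$

For radius $\eta$ and labels bounded by $Y$, rescaling multiplies our upper bounds by $\max\{\eta,Y\}^2$.

The features are partitioned into nonempty sets $\mathcal P_1,\dots,\mathcal P_K$, where $K\ge2$. Node $k$ holds the columns in $\mathcal P_k$ and, as in [3], the labels. Each node has its own private coins. All other coins, including those of the server, are public.

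Nodes send bits to the server, which broadcasts them at no cost. The public history determines who speaks next and when to stop. The *transcript* $\Pi$ consists of the public coins and all messages, and the output $\hat x$ is a feasible point computed from $\Pi$. We require $\Pi$ to be DP when an entire row of $(A,y)$ is replaced.

*Definition 2 (Minimax Excess Empirical Risk):* Let

$$\mathcal R^*=\inf\ \sup_{D\in\mathcal D_s}\Big(\mathbb E f(\hat x)-\min_{\|x\|_1\le1}f(x)\Big),$$

where the infimum is over $(\epsilon,\delta)$-DP protocols that always send at most $B$ uplink bits. For $B=\infty$, we require only almost sure termination.

Throughout, $0<\epsilon\le1$ and $0\le\delta<1$. The letters $c,C$ denote positive absolute constants, and information is measured in nats. We write

$$K_\delta=\min\{K,\ L\lceil\ln(1/\delta)\rceil\},\qquad K_0=K.$$

### B. Algorithm Overview

*1) Private Signed Index Computation:* Each node draws one secret offset for the whole run. The server lowers a public threshold until some node reports a vertex whose noisy score exceeds the threshold plus its offset. Scores change slowly, so five sweeps through the nodes per iteration suffice on average.

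*2) Private Active Feature Sharing:* Samples are hashed into buckets, and each bucket is used once to send one bit about the current active feature. The mean of the bit is proportional to the sine of a signed bucket sum. The sine keeps the mean bounded however full the bucket is. Its expectation factorizes, which lets the sender correct the resulting shrinkage.

### C. Algorithm Description

Let $T\ge0$ be the largest integer satisfying

$$T(K_\delta+TL)\le2^{-18}s\epsilon^2,\qquad 6T(K+TL)\le B.\tag{2}$$

If $T=0$, the algorithm outputs $0$. Otherwise, set

$$m=K_\delta+TL,\qquad M=Tm,\qquad \kappa=\sqrt{M/(2s)}.$$

Each sample $i$ receives an independent public bucket $\ell(i)$, uniform on $\{1,\dots,2M\}$, and an independent public uniform sign $g_i$. For $l\le M$, define

$$h^l_i=g_i\mathbf 1\{\ell(i)=l\},\qquad R_l=\{i:\ell(i)\ge l\},\qquad p_l=\frac1{2M-l+1}\le\frac1M.$$

For $v\in[-1,1]^n$, put

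$$\omega_i=\arcsin(\kappa v_i),\qquad \phi_{l,i}=1-p_l(1-\cos\omega_i),\qquad \Phi_l=\prod_{i\in R_l}\phi_{l,i}.$$

The $l$th *sketch bit* of $v$ is a random sign $b_l$, drawn with private coins, whose mean is

$$\mu_l(v)=\frac{\sin\langle h^l,\omega\rangle}{4\max\{\Phi_l,1/2\}}\in[-\tfrac12,\tfrac12].\tag{3}$$

Let $\mathcal V_k=\{\pm e_j:j\in\mathcal P_k\}$, and let $\mathrm{Exp}(b)$ denote the exponential law with mean $b$.

---

**Algorithm 1** Private FW With Distributed Features

Set $x^0=0$, $\hat q^0=0$, and $\theta=0$. Each node $k$ secretly draws $\zeta_k\sim\mathrm{Exp}(s)$.

**For** $t=1,\dots,T$:

1. Define the scores $S_t(u)=t\langle Au,\,y-\hat q^{t-1}\rangle$. Set $\theta\leftarrow\theta+4s$ and $u^t=0$.
2. **While** $\theta>0$ and $u^t=0$, perform a *sweep* over $k=1,\dots,K$.
   - Node $k$ tests the vertices $u\in\mathcal V_k$ in a fixed order. A test draws a fresh secret $\nu\sim\mathrm{Exp}(s/L)$ and *passes* if $S_t(u)+\nu\ge\theta+\zeta_k$.
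   - At its first passing test, the node sends the bit 1 and the $L$-bit name of $u$. Then $u^t=u$ and the sweep ends. If all its tests fail, the node sends 0.
   - If every node sends 0, set $\theta\leftarrow\theta-s$.
3. The owner of $u^t$ sends the sketch bits $b_l$ of $Au^t$ for $(t-1)m<l\le tm$. If $u^t=0$, nothing is sent and these $b_l$ are set to $0$.
4. With $\gamma_t=2/(t+1)$, everyone computes
$$\hat a^t=\frac{8T}{\kappa}\sum_{l=(t-1)m+1}^{tm}b_lh^l,$$
$$\hat q^t=(1-\gamma_t)\hat q^{t-1}+\gamma_t\hat a^t,\qquad x^t=(1-\gamma_t)x^{t-1}+\gamma_tu^t.$$

**Output** $x^T$.

---

The threshold is always a nonnegative multiple of $s$ and is raised by $4sT$ in total. Hence at most $4T$ sweeps fail, and there are at most $5T$ sweeps. With $W_t=t(t+1)/2$, the updates give

$$x^t=\frac1{W_t}\sum_{r\le t}r\,u^r,\qquad \hat q^t=\frac1{W_t}\sum_{r\le t}r\,\hat a^r.\tag{4}$$

### D. Convergence Analysis

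The first result controls the accumulated sketching error, even though the active features depend on earlier sketches.

*Lemma 1 (Sketching Error):* For $D\in\mathcal D_s$,

$$\mathbb E\max_{j\le d,\ t\le T}\Big|\sum_{r\le t}\langle a_j,\hat a^r-Au^r\rangle\Big|\le68s.$$

*Theorem 1 (Convergence):* For $D\in\mathcal D_s$ with minimizer $x^*$,

$$\mathbb E f(x^T)-f(x^*)\le\frac{1120\,s}{n(T+1)}.$$

Both are proved in Appendix A. Thus Algorithm 1 keeps the convergence order of exact FW.

## IV. Analysis of Algorithm 1

### A. Differential Privacy

*Theorem 2:* The transcript of Algorithm 1 is $(\epsilon,\delta)$-DP. This holds for all datasets with entries in $[-1,1]$, whether or not they belong to $\mathcal D_s$.

The proof is in Appendix B.

### B. Utility and Uplink Communication Complexity

*Theorem 3 (Main Upper Bound):* Algorithm 1 sends at most $B$ bits, and at most $N$ bits if $\delta=0$. For every $D\in\mathcal D_s$,

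$$\mathbb E f(x^T)-f(x^*)\le C\,\frac sn\min\left\{1,\ \sqrt{\frac LN}+\frac{K_\delta}{s\epsilon^2}+\frac KB\right\}.\tag{5}$$

*Proof:* The sweeps use at most $5TK+TL$ bits and the sketches use at most $M$. The total is at most $6T(K+TL)$, so (2) gives both communication claims.

The integer $T+1$ violates one of the inequalities in (2). One of the two summands on the left of that inequality exceeds half of its right side. Consequently,

$$\frac1{T+1}\le C\left(\sqrt{\frac L{s\epsilon^2}}+\frac{K_\delta}{s\epsilon^2}+\sqrt{\frac LB}+\frac KB\right).$$

Now apply Theorem 1. □

*Remark 1:* Suppose that $s\epsilon^2\ge1$, since otherwise (1) is no better than the zero vector. With $\delta=0$ and $B=s\epsilon^2$, Theorem 3 replaces the factor $K(s\epsilon^2)^{-1/3}$ in (1) by

$$\sqrt L\,(s\epsilon^2)^{-1/2}+K(s\epsilon^2)^{-1}.$$

Merely matching the guarantee of [3], which includes a factor $\log(dn)$, takes only $B=(s\epsilon^2)^{2/3}\le n^{2/3}$ bits across all nodes.

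## V. Minimax Optimality

*Theorem 4 (Lower Bounds):* There are absolute constants $c,c_0>0$ such that the following hold for $1\le s\le\min\{n,d\}$ and every partition of the features.

1) If $\delta=0$, or if $\delta\le\epsilon^2/4$ and $N\le c_0s$, then
$$\mathcal R^*\ge c\,\frac sn\min\left\{1,\sqrt{\frac LN}\right\}.$$

2) If $\delta=0$, then
$$\mathcal R^*\ge c\,\frac sn\min\left\{1,\frac K{s\epsilon^2}\right\}.$$

The proof is in Appendix C.

*Corollary 1 (Minimax Rates):* Let $1\le s\le\min\{n,d\}$.

1) If $\delta=0$ and $B\ge\min\{s\epsilon^2,K^2/L\}$, then
$$\mathcal R^*=\Theta\left(\frac sn\min\left\{1,\ \sqrt{\frac{L}{\min\{B,s\epsilon^2\}}}+\frac K{s\epsilon^2}\right\}\right).$$

2) If $\epsilon^2\le c_0$, $\exp(-\sqrt{s\epsilon^2/L})\le\delta\le\epsilon^2/4$, and $B=\infty$, then for every $K$,
$$\mathcal R^*=\Theta\left(\frac{\sqrt{sL}}{n\epsilon}\right).$$

*Proof:* In 1), we have $K/B\le K/(s\epsilon^2)+\sqrt{L/B}$. In 2), we have $s\epsilon^2\ge L$ and $K_\delta\le2\sqrt{Ls\epsilon^2}$. In each case (5) matches Theorem 4. □

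*Remark 2:* For constant $\epsilon$, the rate $\tilde O(n^{-2/3})$ is attainable under pure DP for all $s\le n^{2/3}$ and $K\le n^{1/3}$. For dense features with $d\ge n$, part 2) gives $\sqrt{L/n}/\epsilon$. The centralized rate of [2] is then out of reach even for two nodes.

*Remark 3:* Under pure DP with $B\ge s\epsilon^2$, the number of nodes has no effect on the order of the risk until it reaches $\sqrt{s\epsilon^2L}$. Beyond that point, approximate DP can be polynomially more accurate.

## VI. Conclusion

We have determined the minimax excess risk of the high-dimensional featurewise distributed LASSO under pure DP, up to absolute constants. One algorithm attains it, is optimal over a wide range of bit budgets, and is also optimal under approximate DP in the range of Corollary 1.

Some cases remain open. We do not claim that the term $K/B$ is necessary when $B<\min\{s\epsilon^2,K^2/L\}$. Our lower bounds assume $d\ge s$, and for $\delta>0$ they also assume $N\le c_0s$. The constants are large and have not been optimized.

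## Appendix A: Proofs of Convergence

On $\mathcal D_s$, every feasible $x$ satisfies $\|Ax\|_\infty\le1$ and $\|Ax\|_2^2\le\|Ax\|_1\le s$.

### 1) Proof of Lemma 1

Let $\mathcal F_l$ be generated by all the offsets and test noises, together with $h^1,b_1,\dots,h^l,b_l$. If bit $l$ belongs to iteration $t$, then $v=Au^t$ and $R_l$ are $\mathcal F_{l-1}$-measurable. Given $\mathcal F_{l-1}$, the variables $h_i^l$ with $i\in R_l$ are independent. Each equals $+1$ or $-1$ with probability $p_l/2$ apiece, and is $0$ otherwise.

Since $1-\cos\omega_i\le\kappa^2v_i^2$ and $p_l\kappa^2\le1/(2s)$, we have

$$\Phi_l\ge1-p_l\kappa^2\|v\|_2^2\ge\tfrac12,\qquad 0\le\phi_{l,i}^{-1}-1\le1/s.\tag{6}$$

Take the imaginary part of $\mathbb E[h^l_i\exp(\sqrt{-1}\,\langle h^l,\omega\rangle)\mid\mathcal F_{l-1}]$. By independence, for $i\in R_l$,

$$\mathbb E[h_i^l\sin\langle h^l,\omega\rangle\mid\mathcal F_{l-1}]=p_l\sin\omega_i\cdot\frac{\Phi_l}{\phi_{l,i}}.$$

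Put $\chi_{l,i}=2Mp_l\mathbf 1\{i\in R_l\}$. By (3) and (6),

$$\mathbb E\Big[\frac{8T}\kappa b_lh_i^l\ \Big|\ \mathcal F_{l-1}\Big]=\frac{\chi_{l,i}\,v_i}{m\,\phi_{l,i}}.\tag{7}$$

This identity also holds when $u^t=0$. We split the error into its predictable and martingale parts.

*Predictable part.* The vector $v$ is zero or a signed column. By (6) and $\chi_{l,i}\le2$,

$$\Big|\sum_iA_{ij}v_i\Big(\frac{\chi_{l,i}}{\phi_{l,i}}-1\Big)\Big|\le2+\max_{j_1,j_2}\Big|\sum_iA_{ij_1}A_{ij_2}(\chi_{l,i}-1)\Big|.$$

For fixed $l$, the variables $\chi_{l,i}\in[0,2]$ are independent with mean one. Hoeffding's lemma bounds the expected maximum by $\sqrt{2s\ln(2d^2)}\le2\sqrt{sL}$. Sum over the $M$ bits and divide by $m$. The expected maximum of the predictable part is at most

$$T(2+2\sqrt{sL})\le4\sqrt{sM}\le4s,$$

where we used $T^2L\le M\le s$.

*Martingale part.* Fix $j$ and let $Y_l=\kappa b_l\langle h^l,a_j\rangle$. Bit $l$ contributes $(16s/m)Y_l$ to $\langle a_j,\hat a^t\rangle$. Since $|b_l|\le1$,

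$$\mathbb E[\cosh Y_l\mid\mathcal F_{l-1}]\le\prod_{i\in R_l}\big(1+p_l(\cosh(\kappa A_{ij})-1)\big)\le e^{p_l\kappa^2s}\le\sqrt e.$$

For $|\lambda|\le1$, we have $e^{\lambda Y}\le1+\lambda Y+2\lambda^2(\cosh Y-1)$. Define

$$Z_{j,l}=\sum_{r\le l}\big(Y_r-\mathbb E[Y_r\mid\mathcal F_{r-1}]\big).$$

Then $\exp(\lambda Z_{j,l}-2\lambda^2l)$ is a supermartingale. Apply the maximal inequality with $\lambda=\pm1/T$ and take a union bound over $2d\le e^L$ choices. For $z\ge0$, this gives

$$P\Big(\max_{j,l}|Z_{j,l}|>2m+T(L+z)\Big)\le e^{-z}.$$

Hence $\mathbb E\max_{j,l}|Z_{j,l}|\le2m+T(L+1)\le4m$. The martingale part contributes at most $64s$. □

### 2) Proof of Theorem 1

If $T=0$, then $F(0)-F(x^*)\le\langle Ax^*,y\rangle\le s$. Assume $T\ge1$. Define the exact scores and their largest error by

$$S_t^\circ(u)=t\langle Au,y-Ax^{t-1}\rangle,\qquad \Xi=\max_{t,j}|S_t(e_j)-S_t^\circ(e_j)|.$$

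By (4), the error is zero for $t=1$. For $t\ge2$ it equals

$$\frac2{t-1}\Big|\sum_{r<t}r\,\langle a_j,\hat a^r-Au^r\rangle\Big|.$$

Summation by parts bounds this by four times the maximum in Lemma 1. Thus $\mathbb E\Xi\le272s$.

We claim that throughout Step 2 of iteration $t$,

$$S_t^\circ(u)\le\theta+s+\zeta_k+\Xi\qquad\text{for all }k\text{ and }u\in\mathcal V_k.\tag{8}$$

This holds initially because $S_1^\circ(u)\le s$. A failed sweep shows that $S_t(u)<\theta+\zeta_k$ for every vertex, since $\nu\ge0$. So (8) still holds after $\theta$ is lowered by $s$. Between iterations, $\theta$ rises by $4s$, while

$$S_{t+1}^\circ(u)-S_t^\circ(u)=\langle Au,\ y+Ax^{t-1}-2Au^t\rangle\le4s.$$

This proves (8).

Let $\theta_t\ge0$ be the final threshold of iteration $t$. Let $\nu_t$ be the noise of the passing test, or $0$ if there is none. Then $S_t^\circ(u^t)\ge\theta_t-\nu_t-\Xi$. This includes the case $u^t=0$, in which $\theta_t=0$.

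Put $w_k=\sum_{j\in\mathcal P_k}|x^*_j|$, so that $\sum_kw_k\le1$. By linearity and (8),

$$S_t^\circ(x^*)-S_t^\circ(u^t)\le s+\sum_kw_k\zeta_k+2\Xi+\nu_t.\tag{9}$$

We may draw the $2d$ noises for each of the $5T$ possible sweeps in advance. The sum $\sum_t\nu_t$ is at most the sum of the sweep maxima, so

$$\mathbb E\sum_t\nu_t\le5T\frac sL\big(1+\ln(2d)\big)\le10Ts.$$

Finally, let $\Gamma_t=F(x^t)-F(x^*)$. Convexity and $\|A(u^t-x^{t-1})\|_2^2\le4s$ give

$$\Gamma_t\le(1-\gamma_t)\Gamma_{t-1}+\gamma_t\langle\nabla F(x^{t-1}),u^t-x^*\rangle+2s\gamma_t^2.$$

Multiplying by $W_t$ yields

$$W_t\Gamma_t\le W_{t-1}\Gamma_{t-1}+S_t^\circ(x^*)-S_t^\circ(u^t)+4s.$$

Summing and using (9), we obtain $W_T\,\mathbb E\Gamma_T\le(1+1+544+10+4)Ts=560Ts$. □

## Appendix B: Proof of Theorem 2

Fix the public coins and two datasets $D,D'$ that differ in row $i$. Primes refer to $D'$. A message string $\pi$ determines every $u^t$, $\hat q^t$, and threshold. It also determines which tests were run and their outcomes. Its probability is therefore the product of two factors: the probability of the sketch bits, and the probability that the offsets and test noises produce those outcomes.

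*Step 1: Sketch bits.* The angle $\omega_i$ changes by at most $4\kappa$, and it enters the sine in (3) only for $l=\ell(i)$. Each $\Phi_l$ changes by at most $\kappa^2/M$. The function $1/(4\max\{\Phi,1/2\})$ is 1-Lipschitz and at most $1/2$. Hence

$$\sum_l|\mu_l-\mu_l'|\le2\kappa+\kappa^2\le3\kappa.$$

The map $\mu\mapsto\ln(1\pm\mu)$ is 2-Lipschitz on $[-1/2,1/2]$. So the first factor changes by a ratio of at most $e^{6\kappa}$.

*Step 2: Tests.* The vectors $\hat a^t$ have disjoint supports and entries of magnitude at most $8T/\kappa$. By (4), $t\|\hat q^{t-1}\|_\infty\le16T/\kappa$. Each score therefore changes by at most

$$\Delta=34T/\kappa,\qquad\text{and}\qquad m\Delta/s=68\kappa.$$

Call a test *close* if $S_t(u)+\nu\ge\theta-\Delta$, with the score computed from $D$. Let $H$ be the number of nodes that ever run a close test.

Fix $\pi$ and the noises of its failed tests. These determine $H$. Let $U_k$ be the maximum of $S_t(u)+\nu-\theta$ over the failed tests of node $k$, with $U_k=-\infty$ if there are none. The conditional probability of all test outcomes is $\prod_kJ_k$, where

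$$J_k=\int_0^\infty\frac{e^{-z/s}}s\,\mathbf 1\{z>U_k\}\prod_{\text{passed tests of }k}P\big(\nu\ge\theta+z-S_t(u)\big)\,dz.$$

If node $k$ has no close test, then it has no passed test and $U_k'\le U_k+\Delta<0$. In that case $J_k=J_k'=1$. For any other node, with $n_k$ passed tests, the substitution $z'=z+\Delta$ gives

$$J_k\le\exp\big((1+2n_kL)\Delta/s\big)\,J_k'.$$

If $H\le6m$, the exponents sum to at most

$$(6m+2TL)\Delta/s\le8m\Delta/s=544\kappa.$$

Integrate over the fixed noises and include Step 1. Since (2) implies $550\kappa\le\epsilon$, we get

$$P_D(\pi,\ H\le6m)\le e^{\epsilon}P_{D'}(\pi).\tag{10}$$

*Step 3: Number of close nodes.* If $K_\delta=K$, then $H\le m$ always, and (10) proves pure DP. Otherwise $m=L(T+\lceil\ln(1/\delta)\rceil)$.

Before its first close test, a node fails all tests regardless of its offset. We may therefore reveal $\zeta_k$ only at that test. Given the past and the fact that the test is close, memorylessness shows that $S_t(u)+\nu-\theta+\Delta$ stochastically dominates $\mathrm{Exp}(s/L)$. The test thus passes with conditional probability at least

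$$\mathbb E\,e^{-L(\Delta+\zeta_k)/s}=\frac{e^{-L\Delta/s}}{L+1}\ge\frac1{3L}.$$

Consider only the first close test of each node, in order of occurrence. Let $X_j$ count the passes among the first $j$ of them. The process $2^{-X_j}(1-1/(6L))^{-j}$, stopped when the run ends, is a supermartingale. Since $X_j\le T$,

$$P_D(H\ge6m)\le2^T\big(1-1/(6L)\big)^{6m}\le e^{T-m/L}\le\delta.$$

Sum (10) over any set of message strings and average over the public coins to finish the proof. □

## Appendix C: Proof of Theorem 4

### 1) Preliminary Lemmas

*Lemma 2 (Hadar et al. [10, Eq. (10), from Theorems 4 and 5]):* Let $(X_i,Y_i)$, $i\le r$, be i.i.d. pairs of uniform signs with correlation $\rho$. Two parties holding $X$ and $Y$ run a fixed interactive protocol with public and private coins. Let $P^\rho$ be the law of its transcript $\Pi$. Then

$$\mathrm{KL}(P^\rho\|P^0)\le\rho^2I(\Pi;X,Y),$$

where the mutual information is computed under correlation $\rho$.

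The cited inequality bounds the divergence of the pair $(X,\Pi)$. The form above follows by discarding $X$. The next lemma is a variant of the information bounds in [4].

*Lemma 3:* Let $Z_1,\dots,Z_r$ be independent variables in $\{\pm1\}^2$, each taking every value with probability at least $1/8$. If $\Pi$ is $(\epsilon,\delta)$-DP in $Z$ and $\delta\le\epsilon^2/4$, then $I(\Pi;Z)\le15r\epsilon^2$.

*Proof:* Independence gives $I(\Pi;Z)\le\sum_iI(\Pi;Z_i\mid Z_{-i})$. Fix $Z_{-i}$. Let $P_z$ be the law of $\Pi$ given $Z_i=z$, let $\bar P$ be the mixture of these laws, and let $\lambda=dP_z/d\bar P\le8$.

The laws $P_z$ and $\bar P$ satisfy the DP inequality in both directions. Hence the distance $\xi$ from $\lambda$ to $[e^{-\epsilon},e^\epsilon]$ satisfies $\mathbb E_{\bar P}\,\xi\le2\delta$. Also $\xi\le7$ and $|\lambda-1|\le2\epsilon+\xi$. Therefore

$$\mathrm{KL}(P_z\|\bar P)\le\mathbb E_{\bar P}(\lambda-1)^2\le8\epsilon^2+28\delta\le15\epsilon^2.\qquad\square$$

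*Lemma 4:* Let $V$ be uniform on $\{1,\dots,Q\}^G$ with $Q\ge16$. Suppose that, for every value of $V$, the conditional law of $\Pi$ has KL divergence at most $\frac14G\ln Q$ from one fixed law. Then every estimator of $V$ from $\Pi$ errs on at least $G/2$ coordinates in expectation.

*Proof:* We have $\sum_gI(V_g;\Pi)\le I(V;\Pi)\le\frac14G\ln Q$. By Fano's inequality, coordinate $g$ is wrong with probability at least $1-(I(V_g;\Pi)+\ln2)/\ln Q$. Sum over $g$. □

*Reduction to large $s$.* Consider the two datasets whose only nonzero entries are $y_1=1$ and $A_{11}=\pm1$. Their objectives are $\frac12(1\mp x_1)^2$. By DP, either $P_-(\hat x_1>0)\ge1/2$ or $P_+(\hat x_1\le0)\ge1/(4e)$. Thus $\mathcal R^*\ge c/n$, which proves the theorem for bounded $s$.

From now on, $d\ge s\ge s_0$ for a sufficiently large absolute constant $s_0$. In each construction below, unspecified entries are zero. At most $s$ rows are nonzero, so all datasets belong to $\mathcal D_s$.

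### 2) Part 1) When $N\le c_0s$

Set $r=\lfloor s/2\rfloor$ and $Q=\min\{\lfloor d^{1/3}\rfloor,\lceil16e^N\rceil\}$. Let $G$ be the least positive odd integer with $G^2\ln Q\ge8N$. Since $\ln Q=\Theta(\min\{L,N+1\})$ and $N\le s\le d$,

$$G\le C\max\{1,\sqrt{N/L}\},\qquad GQ\le d/2,\qquad G^2\ln(GQ+1)\le C(N+1).\tag{11}$$

For the last inequality, $G$ is bounded when $N<L$, and $\ln(GQ+1)\le L$ in all cases.

*Construction.* Some node holds at most $d/2$ features. Call it Alice, and index one of its columns by $0$. Merge the other nodes into Bob, and arrange $GQ$ of his columns into $G$ groups of size $Q$. Draw $V$ as in Lemma 4, and put $\rho=1/(2\sqrt G)$. We use two kinds of rows.

- In $r$ *anchor rows*, column $0$ equals $1$ and the label is $1/2$.
- In $r$ independent *random rows*, the label is $0$ and Bob's entries form a uniform vector $z_i\in\{\pm1\}^{GQ}$. Let $Y_i=\operatorname{sign}\sum_gz_{i,(g,V_g)}$. Let $X_i$ be $Y_i$ times an independent sign of mean $\rho$. Column $0$ equals $-X_i$.

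*Information.* Fix $V$. Bob can generate each $z_i$ privately from $Y_i$, so the protocol induces a two-party protocol on $(X,Y)$. Changing $(X_i,Y_i)$ affects only one row, so the induced protocol is $(\epsilon,\delta)$-DP. The bit budget and Lemma 3 give

$$I(\Pi;X,Y)\le\min\{B,15r\epsilon^2\}\le8N.$$

At correlation zero, the dataset and hence the transcript have laws that do not depend on $V$. By Lemma 2, the divergence from this common transcript law is at most $2N/G\le\frac14G\ln Q$.

Estimate $V_g$ by the position of a largest coordinate of $\hat x$ in group $g$. By Lemma 4, at least $G/2$ groups are wrong in expectation.

*Risk.* Given $V$, the vector $\beta=\mathbb E[X_iz_i]$ is supported on the coordinates $(g,V_g)$. Each of them equals

$$\alpha=\frac\rho G\,\mathbb E\Big|\sum_gz_{i,(g,V_g)}\Big|\in\Big[\frac1{4G},\frac1{2G}\Big],$$

because a sum of $G$ independent signs has mean absolute value between $\sqrt{G/3}$ and $\sqrt G$. Write $w$ for the grouped coordinates of $x$. The expected objective given $V$ is

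$$\bar F(x)=\frac r2\Big[(x_0-\tfrac12)^2+x_0^2-2x_0\langle\beta,w\rangle+\|w\|_2^2\Big].$$

Since $\|\beta\|_2\le\|\beta\|_1\le1/2$, its Hessian in $(x_0,w)$ is at least $(r/2)I$. It has the unconstrained minimizer $x^V$ given by

$$x_0^V=\frac1{4-2\|\beta\|_2^2}\in[\tfrac14,\tfrac12],\qquad w^V=x_0^V\beta,$$

with all other coordinates zero. This point is feasible.

A wrongly decoded group contributes at least $(x_0^V\alpha)^2/2\ge1/(512G^2)$ to $\|\hat w-w^V\|_2^2$. Hence

$$\mathbb E[\bar F(\hat x)-\bar F(x^V)]\ge\frac r4\cdot\frac G2\cdot\frac1{512G^2}=\frac r{4096G}.$$

It remains to pass to the empirical objective. On the unit ball, $|F-\bar F|$ is at most half the largest absolute entry of $A^\top A-\mathbb E[A^\top A\mid V]$. At most $(GQ+1)^2$ entries are nonzero, and each is a centered sum of $r$ independent signs. Hoeffding's lemma and (11) give

$$\mathbb E\sup_{\|x\|_1\le1}|F(x)-\bar F(x)|\le C\sqrt{r\ln(GQ+1)}\le\frac{C'\sqrt{r(N+1)}}G\le\frac r{8192G},$$

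provided that $c_0$ is small and $s_0$ is large. Since $\mathbb E\min F\le\mathbb E\bar F(x^V)$, the expected excess of $F$ is at least $r/(8192G)$. The first inequality in (11) completes this case.

### 3) Part 1) When $\delta=0$ and $N>c_0s$

It suffices to prove $\mathcal R^*\ge c(s/n)\min\{1,\sqrt{L/s}\}$. Let $r$ be a power of two in $(s/4,s/2]$. Put

$$Q=\lfloor d^{1/3}\rfloor,\qquad G=\big\lceil\sqrt{8r/\ln Q}\,\big\rceil,\qquad r'=\lceil r/G\rceil.$$

For large $s_0$, we have $G\le r$ and $GQ\le d$.

Choose orthogonal vectors $v^1,\dots,v^G\in\{\pm1\}^r$ from a Hadamard matrix. On the first $r$ rows, all $Q$ columns of group $g$ equal $v^g$, and the label vector is $G^{-1}\sum_gv^g$. On $r'$ further rows, the label and the entries in columns $(g,V_g)$ equal one, where $V$ is as in Lemma 4. Then

$$F(x)=\frac r2\sum_g\Big(\sum_jx_{(g,j)}-\frac1G\Big)^2+\frac{r'}2\Big(1-\sum_gx_{(g,V_g)}\Big)^2.$$

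The point $x^V$ with weight $1/G$ on each $(g,V_g)$ has zero loss. For feasible $x$, the $\ell_1$ mass outside these coordinates is at most $1-\sum_gx_{(g,V_g)}$. Therefore

$$\|x-x^V\|_1\le\sum_g\Big|\sum_jx_{(g,j)}-\frac1G\Big|+2\Big(1-\sum_gx_{(g,V_g)}\Big)\le3\sqrt{\frac{2GF(x)}r}.$$

Compare with the dataset in which the $r'$ further rows are zero. Group privacy bounds the divergence between the transcript laws by $r'\epsilon\le2r/G\le\frac14G\ln Q$.

Decode as before. Each wrong group contributes at least $1/G$ to $\|\hat x-x^V\|_1$, so Lemma 4 gives $\mathbb E\|\hat x-x^V\|_1\ge1/2$. By Jensen's inequality, $\mathbb EF(\hat x)\ge r/(72G)$, as required.

### 4) Part 2)

For $K<769$, the claim follows from part 1). Otherwise, set

$$r=\left\lfloor\min\left\{\frac s2,\ \frac{K-1}{48\epsilon^2}\right\}\right\rfloor\ge16.$$

*Construction.* Use one column from each node, indexed by $1,\dots,K$. In $r$ anchor rows, column $1$ equals $1$ and the label is $1/2$. Let $X,Z$ be independent uniform vectors in $\{\pm1\}^r$. On $r$ further rows, the labels are zero and column $1$ equals $-X$. The other columns on these rows are chosen in one of the following ways.

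- Under $P_0$, all of columns $2,\dots,K$ equal $Z$.
- Under $P_k$, for $2\le k\le K$, column $k$ equals $X$ and the rest equal $Z$.

We regard each of these as a joint law of $(X,Z,\Pi)$.

*Information.* Given the public coins, the probability of a transcript $\pi$ is a product of one factor per node, each depending only on that node's data. For $k\ge2$, write $q_k(\pi,z)$ for the factor of node $k$ when its column equals $z$ on the further rows. Pure DP ensures that, for almost all public coins, a transcript possible on one of these datasets is possible on all. For such a transcript, define

$$\psi_\pi(z)=\sum_{k\ge2}\ln q_k(\pi,z).$$

Flipping one coordinate of $z$ at all these nodes changes only one row. So it changes $\psi_\pi$ by at most $\epsilon$. Moreover,

$$\sum_{k\ge2}\mathrm{KL}(P_0\|P_k)=\mathbb E_0[\psi_\Pi(Z)-\psi_\Pi(X)].\tag{12}$$

Let $\bar\psi_\pi$ be the average of $\psi_\pi$ over the cube. For uniform $z$ and fixed $\pi$, the bounded differences inequality gives

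$$\ln\mathbb E\,e^{\lambda(\psi_\pi(z)-\bar\psi_\pi)}\le\lambda^2r\epsilon^2/8.$$

For $U\in\{X,Z\}$, the variational formula for relative entropy then yields

$$\lambda\,\mathbb E_0[\psi_\Pi(U)-\bar\psi_\Pi]\le I(\Pi;U)+\lambda^2r\epsilon^2/8.$$

Lemma 3 gives $I(\Pi;U)\le15r\epsilon^2$ under $P_0$. Take $\lambda=8$ for $U=Z$ and $\lambda=-8$ for $U=X$. This bounds (12) by $6r\epsilon^2\le(K-1)/8$. By Pinsker's inequality, the average total variation distance between $P_0$ and $P_k$ is at most $1/4$.

*Risk.* Define

$$E_k=\{|\hat x_k|\le1/4,\ \ |\langle X,Z\rangle|\le r/2\}.$$

At most three coordinates of $\hat x$ exceed $1/4$ in magnitude. By Chebyshev's inequality, the average of $P_0(E_k)$ is therefore at least $1-3/(K-1)-4/r\ge1/2$. Hence $P_k(E_k)\ge1/4$ for some $k$.

Under $P_k$, the point $(e_1+e_k)/2$ has zero loss. On $E_k$, the squared distance from $X$ to the span of $Z$ is at least $3r/4$. Thus

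$$F(\hat x)\ge\frac r2\Big(\hat x_1-\frac12\Big)^2+\frac{3r}8(\hat x_k-\hat x_1)^2\ge\frac{3r}{16}\Big(\frac12-\hat x_k\Big)^2\ge\frac{3r}{256}.$$

It follows that $\mathcal R^*\ge3r/(1024n)$, which proves part 2). □

## References

[1] C. Dwork and A. Roth, "The algorithmic foundations of differential privacy," *Found. Trends Theor. Comput. Sci.*, vol. 9, pp. 211–407, 2014.

[2] K. Talwar, A. Thakurta, and L. Zhang, "Nearly optimal private LASSO," in *Proc. NeurIPS*, 2015.

[3] J. Lou and Y.-M. Cheung, "An uplink communication-efficient approach to featurewise distributed sparse optimization with differential privacy," *IEEE Trans. Neural Netw. Learn. Syst.*, 2021, doi: 10.1109/TNNLS.2020.3020955.

[4] A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, and S. Vadhan, "The limits of two-party differential privacy," in *Proc. FOCS*, 2010.

[5] C. Heinze-Deml, B. McWilliams, and N. Meinshausen, "Preserving privacy between features in distributed estimation," *Stat*, vol. 7, e189, 2018.

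[6] V. Cohen-Addad, P. Kacham, V. Mirrokni, and P. Zhong, "Differentially private vertical federated learning primitives," in *TPDP Workshop*, 2023.

[7] A. Chakraborty, A. Auddy, and T. T. Cai, "When data can't meet: Estimating correlation across privacy barriers," in *Proc. NeurIPS*, 2025.

[8] A. Auddy, T. T. Cai, and A. Chakraborty, "Interaction and minimax rates in differentially private vertical federated linear regression," 2026, arXiv:2612.06230.

[9] A. Bellet, Y. Liang, A. B. Garakani, M.-F. Balcan, and F. Sha, "A distributed Frank–Wolfe algorithm for communication-efficient sparse learning," in *Proc. SDM*, 2015.

[10] U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz, "Communication complexity of estimating correlations," in *Proc. STOC*, 2019. Numbering follows arXiv:1901.09100.

[11] J. Y. Tan and G. Han, "Information-theoretic bounds for sparse covariance estimation in the vertical-split distributed model," 2026, arXiv:2606.07124.

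[12] W.-N. Chen, P. Kairouz, and A. Özgür, "Breaking the communication-privacy-accuracy trilemma," in *Proc. NeurIPS*, 2020.

[13] M. Jaggi, "Revisiting Frank–Wolfe: Projection-free sparse convex optimization," in *Proc. ICML*, 2013.

[14] G. Braun, S. Pokutta, and D. Zink, "Lazifying conditional gradient algorithms," in *Proc. ICML*, 2017.

[15] M. Lyu, D. Su, and N. Li, "Understanding the sparse vector technique for differential privacy," *Proc. VLDB Endow.*, vol. 10, 2017.

[16] Z. Ding *et al.*, "Free gap estimates from the exponential mechanism, sparse vector, noisy max and related algorithms," 2020, arXiv:2012.01592.

[17] H. Asi, V. Feldman, J. Nelson, H. L. Nguyen, K. Talwar, and S. Zhou, "Complexity of differentially private selection via federated APIs," 2026, arXiv:2610.38789.

[18] M. Hardt and G. N. Rothblum, "A multiplicative weights mechanism for privacy-preserving data analysis," in *Proc. FOCS*, 2010.

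[19] E. Cohen and X. Lyu, "The target-charging technique for privacy analysis across interactive computations," in *Proc. NeurIPS*, 2023.

[20] R. Pagh and M. Thorup, "Improved utility analysis of private CountSketch," 2022, arXiv:2205.08397.

[21] G. Raskutti, M. J. Wainwright, and B. Yu, "Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[22] M. Hardt and K. Talwar, "On the geometry of differential privacy," in *Proc. STOC*, 2010.
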